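\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Mode Preservation via Binary Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Histograms on binary partitions of $[0,1]^d$ are used to find modes, yet for $d\ge2$ averaging over cells can create modes even when the cell probabilities are exact. We ask whether a suitable partition always avoids this, and at what cost. We show that every continuous density has such a partition, with the size of a regular grid and, up to a factor two, its $L^1$ error bound. In stronger norms there is a price, which we determine. For $\alpha$-H\"older densities vanishing on the boundary, the optimal $L^q$ error with $l$ cells and no additional modes is of order $l^{-\frac{\alpha}{d}\cdot\frac{\alpha+1/q}{\alpha+1}}$ instead of $l^{-\alpha/d}$. With sample frequencies the price disappears: for H\"older densities bounded away from zero, we construct a histogram that attains the minimax uniform rate and has no more modes than the density. Free placement of the cuts is essential, since cuts at fixed fractions of a side can force unboundedly many false modes.
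\end{abstract}

\section{Introduction}
A piecewise constant density on a binary partition is a convenient tool for exploring multivariate data. Yang, Su and Wong \cite{YSW} grow the partition until the points in each cell have small star discrepancy; see also \cite{LYW,Lei}. They declare a cell to be a mode if it is higher than its neighbors, and they read cell populations and a level set tree off the result. One reason they give for this choice is that such an estimate should have few spurious bumps.

On the line, spurious bumps come only from sampling noise: by the mean value theorem, averaging a continuous density over intervals never adds a mode. In higher dimensions the partition is a second source. Even a linear density can have a histogram in which one cell in five is a mode (Section~\ref{sec:linear}). This leads to our question. \emph{Does every density have an accurate histogram with no false modes, and how many cells does it take?} The heights must be the cell averages, so the partition is the only thing we may choose.

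Histograms with controlled modality are well developed in one dimension, through the taut string \cite{DK} and the essential histogram \cite{LMSW}. In several dimensions, false modes are usually removed after estimation, by pruning a cluster tree \cite{CDKL}, merging peaks of low persistence \cite{CGOS} or changing function values \cite{Vincent,BLW}. Beta-trees \cite{WZ} test modes with confidence bounds for the cell averages, which leaves open whether the averaging made those modes. It is known in image analysis that blurring can split a thin ridge into two peaks \cite{LP}, and our lower bounds build on that idea. To our knowledge, neither the existence of mode-preserving multivariate histograms nor their rate of approximation has been studied.

Our contributions are the following.
\begin{itemize}
\item Every continuous density has a binary partition that creates \emph{no false mode}, at no cost in the $L^1$ rate (Theorem~\ref{thm:exist}).
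\item We find the \emph{exact order} of the cost in every $L^q$ (Theorem~\ref{thm:rate}). For Lipschitz densities vanishing on the boundary, the optimal errors in $L^1$, $L^2$ and $L^\infty$ are $l^{-1/d}$, $l^{-3/(4d)}$ and $l^{-1/(2d)}$.
\item A histogram of \emph{sample frequencies} can do better than any histogram of exact probabilities. It can be minimax in the uniform norm with no additional modes (Theorem~\ref{thm:sample}).
\item The cut positions allowed in \cite{YSW}, and the midpoint cuts of \cite{WM,LJW}, \emph{do not suffice}. On one unimodal Lipschitz density, the discrepancy algorithm cannot be consistent and keep a bounded number of modes (Theorem~\ref{thm:grid}).
\end{itemize}

\section{Mode Preservation via Binary Partitions}
Let $\Omega=[0,1]^d$. A \emph{box} is a closed axis-parallel rectangle $R$ of positive volume $|R|$. A \emph{partition} $\B$ is a finite family of boxes, called cells, with disjoint interiors and union $\Omega$. It is \emph{binary} if it arises from $\Omega$ by repeatedly cutting one cell in two. For a density $p$ and an i.i.d.\ sample of size $N$ from it, put
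\[
A(R)=\frac1{|R|}\int_Rp,\qquad \hat A(R)=\frac{N(R)}{N|R|},
\]
where $N(R)$ counts the sample points in $\prod_j(a_j,b_j]$ when $R=\prod_j[a_j,b_j]$. The \emph{histogram} $p_\B$ has height $A(R)$ on each cell $R$, and the \emph{sample histogram} $\hat p_\B$ has height $\hat A(R)$. At a point shared by several cells we take the largest height. Thus cells are neighbors when they touch, as in \cite{YSW}.

\begin{defn}
Let $f$ be upper semicontinuous on $\Omega$. A \emph{mode} of $f$ is a connected component of a set $\{f\ge\lambda\}$ on which $f$ equals $\lambda$. The number of modes is $M(f)$, and $f$ is \emph{unimodal} if $M(f)=1$.
\end{defn}

For a histogram in which neighbors have different heights, this is the definition in \cite{YSW}. A plateau of tied cells counts at most once. Distinct modes are disjoint. Every component of a superlevel set contains a mode, found by maximizing $f$ over it. So the modes are the leaves of the level set tree, and $f$ is unimodal exactly when all its superlevel sets are connected.

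Let $p$ be continuous and fix $\eps>0$. We measure non-uniformity in a box by its \emph{deficit}
\[
\Delta(R)=\max_Rp-A(R).
\]
We call $R$ \emph{flat} if $\Delta(R)<\eps$, \emph{tight} if $\Delta(R)=\eps$, and \emph{rough} if $\Delta(R)>\eps$. Splitting until no cell is rough gives accuracy. False modes appear because averaging lowers different parts of a ridge by different amounts. In tight cells the maximum is always lowered by the same amount, so we arrange that every mode contains a tight cell.

For a coordinate $j$ and $t\in[0,1]$, let $R_t^-$ and $R_t^+$ be the lower and upper parts of $R$ when its $j$th side is cut at relative position $t$. Algorithm~\ref{alg} starts at the midpoint and slides the cut when necessary.

\begin{algorithm}[t]
\caption{Mode-Preserving Partition}\label{alg}
\begin{algorithmic}[1]
\Procedure{partition}{$p,\eps,s$}
\State $\B=\{\Omega\}$
\For{$j=1,\dots,d$}
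\For{$i=1,\dots,s$}
\State replace every rough $R\in\B$ by the two parts \Call{split}{$R,j$}
\EndFor
\EndFor
\State \Return $\B$
\EndProcedure
\Procedure{split}{$R,j$}
\If{neither $R^-_{1/2}$ nor $R^+_{1/2}$ is flat} \Return $R^\pm_{1/2}$
\EndIf
\State reverse the direction of $t$ if needed, so that $R^-_{1/2}$ is flat
\State $t^*=$ the smallest $t>1/2$ for which $R_t^-$ is tight
\If{$R^+_{t^*}$ is not flat, or $A(R^+_{t^*})\le A(R^-_{t^*})$} \Return $R^\pm_{t^*}$
\EndIf
\State \Return $R_t^\pm$ for some $t\in(0,t^*)$ with $A(R_t^+)=\max_Rp-\eps$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{rem}
Sliding a cut from the midpoint until one side has a prescribed average is the idea behind the multidimensional rising sun lemma of Korenovskyy, Lerner and Stokolos \cite{KLS}. There the target is one fixed level. Here it depends on the box, and the last line of \textsc{split} is needed to control which side is higher.
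\end{rem}

\section{Theoretical Results}
We begin with three lemmas. The second is a version of Riesz's rising sun lemma \cite{Riesz} for point masses. The third is the relative Vapnik--Chervonenkis inequality \cite{BBL} for products of intervals, which have VC dimension $2d$. All other statements are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:split}
If $R$ is rough, then \textsc{split}$(R,j)$ is well defined, and its two parts have these properties.
\begin{itemize}
\item[(i)] A rough part is at most half as long as $R$ in coordinate $j$.
\item[(ii)] If one part is flat, the other is tight and its average is at least as large.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:sun}
Let $\nu$ be a measure made of finitely many atoms on an interval $W$, and let $\lambda>0$. All intervals here are open on the left and closed on the right. Suppose that $\frac34\lambda|I|\le\nu(I)<\lambda|I|$ for every interval $I\subset W$ with $|I|\ge|W|/10$. Then there are finitely many disjoint intervals $J\subset W$, each with $\nu(J)=\lambda|J|$, whose total length exceeds $|W|/2$.
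\end{lem}

\begin{lem}\label{lem:vc}
Let $p\le p_{\max}$ and $N\ge2$. There is $C=C(d,p_{\max})$ such that, with probability at least $1-N^{-2}$, every box $R\subset\Omega$ satisfies
\[
\Big|\frac{N(R)}N-\int_Rp\Big|\le C\Big(\sqrt{\frac{|R|\log N}N}+\frac{\log N}N\Big).
\]
\end{lem}

Our first theorem settles the question of existence.

\begin{thm}\label{thm:exist}
Let $p$ be a continuous density, $s\ge0$ an integer and $\eps>0$. Suppose that $|p(x)-p(x')|\le\eps$ whenever $\|x-x'\|_\infty\le2^{-s}$. Then Algorithm~\ref{alg} returns a binary partition $\B$ with at most $2^{sd}$ cells such that
\[
p_\B\ge p-\eps,\qquad\|p_\B-p\|_1\le2\eps,
\]
and every mode of $p_\B$ contains a mode of $p$. In particular, $M(p_\B)\le M(p)$.
\end{thm}

For $0<\alpha\le1$, let $\mathcal H(\alpha,L)$ be the class of densities on $\Omega$ with $|p(x)-p(x')|\le L\|x-x'\|_\infty^\alpha$. Let $\mathcal H_0(\alpha,L)$ consist of those that vanish on $\partial\Omega$. A regular grid with $l$ cells approximates these classes to order $l^{-\alpha/d}$ in every $L^q$. Our main theorem shows that preserving modes is free only for $q=1$.

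\begin{thm}\label{thm:rate}
Let $d\ge2$, $0<\alpha\le1$ and $L\ge2^d(4+\sqrt d)$. For $1\le q\le\infty$ put
\[
\gamma=\gamma(q)=\frac{\alpha+1/q}{\alpha+1}.
\]
\begin{itemize}
\item[(a)] For every $p\in\mathcal H_0(\alpha,L)$ and $l\ge1$, there is a binary partition $\B$ with at most $l$ cells such that $M(p_\B)\le M(p)$ and, for all $q$,
\[
\|p_\B-p\|_q\le4L\,l^{-\alpha\gamma/d}.
\]
\item[(b)] There is $c=c(d,\alpha)>0$ with the following property. For all integers $1\le k\le l$, there is a unimodal $p\in\mathcal H_0(\alpha,L)$ such that every partition $\B$, binary or not, with at most $l$ cells and $M(p_\B)\le k$ satisfies, for all $q$,
\[
\|p_\B-p\|_q\ge c\,l^{-\alpha/d}\,(l/k)^{\alpha(1-\gamma)/d}.
\]
\end{itemize}
Taking $k=1$, the worst-case error over $\mathcal H_0(\alpha,L)$ of the best histogram with at most $l$ cells and $M(p_\B)\le M(p)$ is of exact order $l^{-\alpha\gamma/d}$.
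\end{thm}

\begin{rem}
Tolerating a few false modes does not restore the usual rate. Given $q>1$ and $C$, take $k$ to be a small multiple of $l$ in (b). This gives a unimodal density for which every $l$-cell histogram with $L^q$ error at most $Cl^{-\alpha/d}$ has at least a constant times $l$ modes.
\end{rem}

Sampling noise might be expected to make matters worse. In fact the heights of thin cells fluctuate enough that they can be tuned by moving the cuts.

\begin{thm}\label{thm:sample}
Let $d\ge2$, $0<\alpha\le1$ and $L,p_{\min}>0$. There are constants $C,N_0$ and a rule that computes a binary partition $\B$ from the sample, with the following property. If $p\in\mathcal H(\alpha,L)$, $p\ge p_{\min}$ and $N\ge N_0$, then with probability at least $1-N^{-2}$,
\[
M(\hat p_\B)\le M(p),\qquad
\sup_\Omega|\hat p_\B-p|\le C\Big(\frac{\log N}N\Big)^{\frac\alpha{2\alpha+d}},
\]
and $\B$ has at most $C(N/\log N)^{d/(2\alpha+d)}$ cells.
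\end{thm}

\begin{rem}
This is the minimax uniform rate for H\"older densities among all estimators \cite{Stone}. In terms of the bound $l$ on the number of cells, the error is $O(l^{-\alpha/d})$. Exact probabilities cannot achieve this with a single mode. Indeed, an equal mixture of the uniform density and a density from Theorem~\ref{thm:rate}(b) is bounded below by $1/2$, and the mixing only halves the errors.
\end{rem}

\begin{cor}\label{cor}
Suppose $M(p)<\infty$. In Theorem~\ref{thm:exist}, $M(p_\B)=M(p)$ once $\eps$ is small enough. In Theorem~\ref{thm:sample}, almost surely $M(\hat p_\B)=M(p)$ for all large $N$.
\end{cor}

\section{Computational Aspects}\label{sec:comp}
Algorithm~\ref{alg} summarizes a given density and needs its integrals and maxima over boxes. The rule of Theorem~\ref{thm:sample} needs only the sample, $\alpha$ and $L$. It has three stages: 1) bin the data on a regular grid; 2) choose a level $g_Q$ slightly above the height of each grid cube $Q$, so that $g$ has few modes; 3) cut from each cube a few thin cells of empirical height exactly $g_Q$, which touch those of the adjacent cubes. In effect, the outcome of pruning is built into the partition.

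Stage 2 is the grayscale reconstruction of mathematical morphology \cite{Vincent}. Call two cubes adjacent if they share a facet, and define components and modes of functions on cubes by this adjacency. Given $\delta>0$, put $f_Q=\hat A(Q)+5\delta$ and
\begin{equation}\label{eq:g}
g_Q=\max\ \min\{f_{Q_0},\dots,f_{Q_r},\ f_{Q_r}-2\delta\},
\end{equation}
where the maximum is over paths $Q=Q_0,\dots,Q_r$ of adjacent cubes with $r\ge0$. Then $f-2\delta\le g\le f$.

No function $g'$ in this band has fewer modes than $g$. To see this, note that $\{g\ge\lambda\}$ is the union of those components of $\{f\ge\lambda\}$ on which $f$ reaches $\lambda+2\delta$. A mode of $g$ is such a component. It therefore contains a component of $\{g'\ge\lambda\}$, and hence a mode of $g'$.

Formula \eqref{eq:g} is a bottleneck path problem, and stage 3 consists of scans of sorted coordinates. For fixed $d$ the total cost is $O(N\log N)$ arithmetic operations.

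\section{Examples and Comparisons}
\subsection{A Linear Density}\label{sec:linear}
Let $p(x)=x_1+x_2$ on the unit square, so that each height is the value at the center of the cell. Cut successively at $x_1=7/8$, $x_2=7/8$, $x_1=3/4$ and $x_2=3/4$, each time in the cell containing $S=[3/4,7/8]^2$. Then $S$ has height $26/16$, and the other four cells have heights at most $23/16$. The cell $S$ does not touch the boundary of the square. Repeating the pattern in every square of a $k\times k$ grid therefore gives $k^2$ modes among $5k^2$ cells, although the uniform error is $O(1/k)$.

\subsection{Cuts at Fixed Fractions}
Fix $m\ge2$. Call a binary partition \emph{$m$-adic} if every cut is made at one of the relative positions $1/m,\dots,(m-1)/m$. Optional P\'olya trees \cite{WM} with midpoint cuts and Bayesian sequential partitioning \cite{LJW} use $m=2$. The discrepancy algorithm uses a value of $m$ chosen by the user. In the form implemented in \cite[Section~4]{YSW} and \cite{LYW}, it splits a cell $R$ when
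\begin{equation}\label{eq:dsp}
N(R)\,D^*(R)>\theta\sqrt N .
\end{equation}
Here $\theta>0$ is fixed, and $D^*(R)$ is the star discrepancy of the points in $R$ after $R$ is rescaled to the unit cube.

\begin{thm}\label{thm:grid}
For each $d\ge2$ there is a unimodal Lipschitz density $p$, vanishing on $\partial\Omega$, such that for all $m,k\ge2$ the following hold with some $c=c(d,m,k)>0$.
\begin{itemize}
\item[(a)] Every $m$-adic partition with $\|p_\B-p\|_1<c$ has $M(p_\B)\ge k$.
\item[(b)] For every $\theta>0$, the output $\hat p_\B$ of the discrepancy algorithm satisfies
\[
\Pr\big(\|\hat p_\B-p\|_1<c\ \text{ and }\ M(\hat p_\B)<k\big)\to0\qquad(N\to\infty).
\]
\end{itemize}
\end{thm}

Part (a) places no limit on the number of cells. Part (b) holds for any rule that chooses among the $m$-adic cuts, including the maximum gap rule of \cite{YSW}.

\section{Conclusion and Future Work}
A binary partition can always be chosen so that averaging creates no mode. This is free in $L^1$, has a polynomial cost in every stronger $L^q$, and is free again for sample histograms of H\"older densities bounded away from zero. Several questions remain. 1) For $q>1$, our upper bound uses the boundary condition, and we do not know the optimal exponent over all of $\mathcal H(\alpha,L)$. 2) Our hard densities have plateaus joined by thin ridges. Is there any cost for log-concave densities? 3) Can Theorem~\ref{thm:sample} be made adaptive to $\alpha$ and $L$, and extended to densities that vanish somewhere?

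\newpage
\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:split}}
\begin{proof}
If neither half is flat, both claims are clear. Otherwise $R^-_{1/2}$ is flat and $R_1^-=R$ is rough. By continuity, $t^*\in(1/2,1)$ exists, and $R_t^-$ is flat for $1/2\le t<t^*$. If the procedure returns the cut at $t^*$, then (i) and (ii) hold by inspection.

In the remaining case, $R^+_{t^*}$ is flat and has a larger average than the tight box $R^-_{t^*}$. So $A(R^+_{t^*})+\eps$ exceeds the maximum of $p$ on both parts. With $\lambda=\max_Rp-\eps$, this gives
\[
A(R^-_{t^*})<A(R)<\lambda<A(R^+_{t^*}).
\]
Since $R_0^+=R$, some $t\in(0,t^*)$ has $A(R_t^+)=\lambda$. Also
\[
\max_{R^-_{t^*}}p=A(R^-_{t^*})+\eps<\max_Rp,
\]
so the maximum over $R$ is attained in $R^+_{t^*}\subset R_t^+$. Hence $R_t^+$ is tight. From $A(R)<\lambda$ we get $A(R_t^-)<\lambda$, which proves (ii). If $t\ge1/2$ then $R_t^-$ is flat, which proves (i).
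\end{proof}

\subsection{Proof of Lemma \ref{lem:sun}}
\begin{proof}
Write $W=(a,a+10t]$ and $W_0=(a+t,a+10t]$. Let $x$ be the rightmost atom in $W_0$ not yet covered. As $y$ decreases from $x$, the piecewise linear function $\nu((y,x])-\lambda(x-y)$ starts positive and jumps only upward. It is negative at $y=x-t$, so it vanishes at some $y\in(x-t,x)$. Select $J=(y,x]$ and repeat. The selected intervals are disjoint, lie in $W$, and cover all atoms in $W_0$. Their total length is at least $\nu(W_0)/\lambda\ge\frac34\cdot9t>5t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}
\begin{proof}
There are $sd$ rounds, so there are at most $2^{sd}$ cells. A cell still rough at the end would have all sides at most $2^{-s}$, by Lemma~\ref{lem:split}(i). This contradicts the choice of $\eps$. Hence every cell has $\Delta(R)\le\eps$, and $p_\B\ge p-\eps$. Both functions have integral one, so $\|p_\B-p\|_1=2\int(p-p_\B)_+\le2\eps$.

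If $\B=\{\Omega\}$, the claim about modes is trivial. Otherwise let $E$ be a mode of $p_\B$ at level $\lambda$. It is a union of cells of height $\lambda$. If one of them is flat, its sibling is tight and at least as high, by Lemma~\ref{lem:split}(ii). Tight cells are never split, so this sibling is a cell of $\B$ and belongs to $E$. Thus $E$ always contains a tight cell, and with it a point $x$ where $p(x)=\lambda+\eps$.

Let $D$ be the component of $\{p\ge\lambda+\eps\}$ containing $x$. It is connected and lies in $\{p_\B\ge\lambda\}$, so $D\subset E$. On $D$ we then have $p\le p_\B+\eps=\lambda+\eps$. Therefore $D$ is a mode of $p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(a)}
\begin{proof}
Put $s=\lfloor d^{-1}\log_2l\rfloor$ and $h=2^{-s}\le2l^{-1/d}$. Apply Theorem~\ref{thm:exist} with $\eps=Lh^\alpha$. Let $r=h^{\alpha/(\alpha+1)}$, so that $h\le r\le1$ and $\eps/r=Lr^\alpha$.

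We claim that $p\le\min_Rp+Lr^\alpha$ on at least a fraction $r$ of each cell $R$. If $R$ was produced by a cut in coordinate $d$, its other sides are at most $h$, by Lemma~\ref{lem:split}(i). Take the part of $R$ whose last coordinate is within $r$ of that of a minimizer. Otherwise the last side of $R$ is $[0,1]$, because coordinate $d$ is cut last. Then $p=0$ on the face $x_d=0$, and we take the part where $x_d\le r$.

The claim gives $\eps\ge\Delta(R)\ge r(\max_Rp-\min_Rp-Lr^\alpha)$. Hence $\|p_\B-p\|_\infty\le2Lr^\alpha$, and
\[
\|p_\B-p\|_q\le(2Lh^\alpha)^{1/q}(2Lr^\alpha)^{1-1/q}=2Lh^{\alpha\gamma}\le4L\,l^{-\alpha\gamma/d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(b)}
The density consists of plateaus joined by winding ridges of the same height. The ridges are too long to be followed with the available cells. To avoid separate modes, the histogram must then lower the plateaus. It can do so only with cells that reach far down their sides, and this causes the error.

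\begin{proof}
Constants depend only on $d$ and $\alpha$. Distances are Euclidean, and $B(v,r)$ is an open ball. With a large integer constant $\sigma_0$, put
\[
n=\lceil(6k)^{1/d}\rceil,\quad\sigma=\max\{\sigma_0,\lceil(l/k)^{1/d}\rceil\},\quad\rho=\frac1{10\sigma},\quad\Lambda=12\sqrt d\,n.
\]
We work in the dilated cube $[-\Lambda/2,\Lambda/2]^d$ with coordinates $x$. Boxes are parallel to the $x$-axes. We also use orthonormal coordinates $y=(y_1,y')$, with the same origin and $y_1=(x_1+\dots+x_d)/\sqrt d$. Two elementary facts will be used.
\begin{itemize}
\item[(F1)] Along any $x$-axis, $y_1$ changes at speed $d^{-1/2}$ and $y'$ at speed $(1-1/d)^{1/2}$. So some $y_j$ with $j\ge2$ changes at speed at least $d^{-1/2}$.
\item[(F2)] For $0<t\le a/2$, the fraction of an interval of length $X$ that lies within $t$ of $a\mathbb Z$ is at most $2t/a+4t/X$.
\end{itemize}

\medskip\noindent\emph{The density.}
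Let $K$ be the union of the following sets, described in the $y$-coordinates.
\begin{itemize}
\item The \emph{plateaus} $U_z$: closed balls of radius $0.1$ centered at $z=(z_1,z')\in\{1,\dots,n\}^d$. Their common volume is $|U|$.
\item For each $z'\in\{1,\dots,n\}^{d-1}$, a \emph{ridge} from $(0,z')$ to $(n+1,z')$. It follows the line $y'=z'$, except for one detour, called a \emph{maze}, for each $i=0,\dots,n$. The maze starts at $(i+0.5,z')$ and snakes through the $\sigma^d$ \emph{vertices} $(i+0.5,z')+\rho\{0,\dots,\sigma-1\}^d$, one $y_1$-layer after another. It then steps to the layer $y_1=i+0.6$ and returns to the line by a shortest lattice path in that layer.
\item The \emph{base} $\{0\}\times[1,n]^{d-1}$, which joins the ridges.
\end{itemize}
Each ridge is a self-avoiding path along edges of the lattice $\rho\mathbb Z^d$, on which $y_1$ is nondecreasing. The set $K$ is compact and connected, and its $1$-neighborhood lies within distance $\Lambda/4$ of the origin.

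Let $u_0=\min\{\dist(\cdot,K),1\}^\alpha$. For $\xi\in\Omega$, put $x=\Lambda(\xi-(\frac12,\dots,\frac12))$ and
\[
\psi(\xi)=\min\{1,4\dist(\xi,\partial\Omega)\},\qquad f(\xi)=\psi(\xi)+\Lambda^{-\alpha}(1-u_0(x)).
\]
Then $2^{-d}\le\int f\le2$, and $f$ has H\"older constant at most $4+\sqrt d$. So $p=f/\int f$ belongs to $\mathcal H_0(\alpha,L)$. The second term of $f$ is supported where $\psi=1$. The superlevel sets of $f$ are therefore cubes or closed neighborhoods of $K$, and $p$ is unimodal.

Write $u(x)=\Lambda^\alpha(\max f-f(\xi))$. Then $u\ge u_0$, and $u=0$ on $K$. Let $\B$ have at most $l$ cells and $M(p_\B)\le k$. Let $\bar u$ denote the cell averages of $u$, and let $e=|u-\bar u|$.

\medskip\noindent\emph{Step 1: cells with small $\bar u$ are localized.}
Call the slabs $\{i+0.2\le y_1\le i+0.3\}$ and $\{i+0.7\le y_1\le i+0.8\}$, $i\in\mathbb Z$, \emph{gaps}. Plateaus, mazes and the base are at distance at least $0.1$ from every gap. Put $\delta=0.01d^{-1/2}$. We claim that, for some constant $\eta_0>0$, every cell $R$ with $\bar u\le\eta_0$ lies within $\delta$ of $K$ and does not meet both walls of any gap.

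Consider a segment parallel to an $x$-axis that crosses a gap. By (F1), some $y_j$ with $j\ge2$ sweeps a length of at least $0.1$ during the crossing. By (F2), it stays $0.01$ away from $\mathbb Z$ on at least half of the crossing, and there $u_0\ge0.01^\alpha$. Every segment of length $\sqrt d$ parallel to an $x$-axis crosses a gap. So a box with a side of length at least $\sqrt d$ has $\bar u\ge0.01^\alpha/40$. For small $\eta_0$, the diameter of $R$ is thus less than $d$.

If a point of $R$ is farther than $\delta$ from $K$, shrink $R$ about that point by the factor $\delta/(2d)$. On the resulting box $u_0\ge(\delta/2)^\alpha$. Hence $\bar u\ge(\delta/(2d))^d(\delta/2)^\alpha$, which we also exclude by the choice of $\eta_0$.

Now suppose $R$ contains points $x$ and $\tilde x$ on the lower and upper walls of a gap $G$. The convex set $R\cap G$ lies within $\delta$ of a single line $y'=z'$. So every coordinate of $\tilde x-x$ is at least $0.1d^{-1/2}-2\delta=8\delta$. The point $(\tilde x_1,x_2,\dots,x_d)$ therefore belongs to $R\cap G$. By (F1), its $y'$ differs from that of $x$ by at least $8\delta/\sqrt2>2\delta$. This is a contradiction, and the claim follows.

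In particular, such a cell that meets $U_z$ is contained in
\[
V_z=\{|y_1-z_1|<0.3,\ \|y'-z'\|_\infty<0.5\}.
\]
Indeed, it cannot cross the adjacent gaps, and the $\delta$-neighborhood of $K$ misses $\{\|y'-z'\|_\infty=0.5\}$ wherever $y_1\ge0.3$.

We now fix the remaining parameters. For $r\le0.1$, a point of $V_z$ within $r$ of $K$ is within $r$ of $U_z$ or of the line $y'=z'$. Since $d\ge2$, there is a constant $C_1$ with
\begin{equation}\label{eq:rim}
|\{x\in V_z\setminus U_z:\dist(x,K)\le r\}|\le C_1r.
\end{equation}
Define $\kappa$, $r$ and $\eta$ by
\[
\kappa=\frac12\Big(\frac\rho{400d}\Big)^\alpha,\qquad C_1r^{1+\alpha}=\frac{\kappa|U|}4,\qquad\eta=r^\alpha.
\]
Choose $\sigma_0$ so large that $r\le0.1$ and $\kappa,\eta\le\eta_0$. Let $F$ be the union of the cells with $\bar u\le\kappa$. It is a superlevel set of the histogram, so it has at most $k$ components.

\medskip\noindent\emph{Step 2: $F$ follows at most $k$ mazes.}
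Let $Z=\bigcup_{i\in\mathbb Z}\{i+0.3\le y_1\le i+0.7\}$. We claim that a cell $R$ of $F$ that meets $Z$ has diameter less than $\rho/20$, and that all its points are at distance less than $\rho/10$ from $K$.

By Step 1, $R$ is at distance at least $0.1$ from the plateaus and the base. The rest of $K$ lies on lattice lines, where at most one $y$-coordinate is outside $\rho\mathbb Z$. Suppose $R$ has a side of length at least $\rho/(20\sqrt d)$. On each segment across $R$ in that direction, $y_1$ and some other $y_j$ both sweep a length of at least $\rho/(20d)$. Put $t=\rho/(400d)$. By (F2), each of them is within $t$ of $\rho\mathbb Z$ on less than a quarter of the segment. So $\dist(\cdot,K)\ge t$ on more than half of $R$, and $\bar u>t^\alpha/2=\kappa$. This contradiction bounds the diameter. Finally, $R$ contains a point with $u_0\le\kappa$, and that point is within $t\le\rho/20$ of $K$. The claim follows.

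Say that $F$ \emph{follows} a maze if it meets $B(v,0.4\rho)$ for all $\sigma^d$ vertices $v$ of that maze. These balls lie in $Z$, and any two of them, from any mazes, are at least $0.2\rho$ apart. A cell of $F$ meets at most one. Hence $F$ follows at most $l/\sigma^d\le k$ mazes.

\medskip\noindent\emph{Step 3: $F$ misses at least half of the plateaus.}
Suppose $F$ follows neither of the two mazes next to $U_z$ on its ridge. Choose vertices $v^-$ and $v^+$, one in each, with $F\cap B(v^\pm,0.4\rho)=\emptyset$. Removing the balls $B(v^\pm,\rho/4)$ from $K$ leaves two sets. One is $K_z$, made of $U_z$ and the stretch of ridge between the two balls. Call the other $K'$. Lattice edges without a common vertex are at least $\rho$ apart, and the two edges at $v^\pm$ have each been shortened by $\rho/4$. So $\dist(K',K_z)\ge\rho/4$. Also $\dist(K',V_z)\ge0.1$ by construction. The open set
\[
O=V_z\cup\{\dist(\cdot,K_z)<\rho/10\}
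\]
therefore satisfies $\dist(K',O)>\rho/10$. It contains $U_z$ and meets no other plateau.

We check that $F$ misses $\partial O$. A point $x\in F\cap\partial O$ would have $|y_1-z_1|\le0.7$ and $\|y'-z'\|_\infty\le0.5$. The second inequality is strict, because $x$ is within $\delta$ of $K$. As $x\notin V_z$, it follows that $x\in Z$. By Step 2, some point of $K$ is at distance less than $\rho/10$ from $x$. That point is not in $K_z$, because $x\notin O$. It is not in $B(v^\pm,\rho/4)$, by the choice of $v^\pm$. It is not in $K'$, because $x\in\overline O$. This is impossible.

So if $F$ meets $U_z$, some component of $F$ meets $U_z$ and no other plateau. This can happen for at most $k$ plateaus. At most $2k$ plateaus are next to a maze that $F$ follows. Hence $F$ misses at least $n^d-3k\ge n^d/2$ plateaus.

\medskip\noindent\emph{Step 4: each missed plateau causes error.}
Suppose $F\cap U_z=\emptyset$, so that $\bar u>\kappa$ on $U_z$. We show that
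\begin{equation}\label{eq:local}
\int_{V_z\cap\{e\ge\eta/2\}}e\ \ge\ \frac{\kappa|U|}4.
\end{equation}
On $U_z$ we have $e=\bar u$. So \eqref{eq:local} holds if cells with $\bar u>\eta/2$ cover half of $U_z$. Otherwise, let $W$ be the union of the cells that meet $U_z$ and have $\bar u\le\eta/2$. It covers half of $U_z$, and it lies in $V_z$ by Step 1. Since $u-\bar u$ integrates to zero on each cell,
\[
\int_W(u-\bar u)_+=\int_W(\bar u-u)_+\ge\int_{W\cap U_z}\bar u\ge\frac{\kappa|U|}2.
\]
The first integrand vanishes on $U_z$. Where $u\le\eta$, it is at most $\eta$ and $\dist(\cdot,K)\le r$. By \eqref{eq:rim}, this region contributes at most $\eta C_1r=\kappa|U|/4$. On the rest of $W$ we have $u-\bar u>\eta/2$. This proves \eqref{eq:local}.

\medskip\noindent\emph{Conclusion.}
The sets $V_z$ are disjoint. Steps 3 and 4 give $\Lambda^{-d}\int_{\{e\ge\eta/2\}}e\ge c\kappa$. Since $\eta$ is a constant multiple of $\kappa^{\alpha/(\alpha+1)}$, we obtain, for $1\le q\le\infty$,
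\[
\|p_\B-p\|_q\ge\tfrac12\Lambda^{-\alpha}(\eta/2)^{1-1/q}(c\kappa)^{1/q}\ge c'\Lambda^{-\alpha}\kappa^\gamma\ge c''k^{-\alpha/d}(l/k)^{-\alpha\gamma/d}.
\]
This is the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}
\begin{proof}
Start with the grid of cubes of side $h=1/\lceil(N/\log N)^{1/(2\alpha+d)}\rceil$, which is a binary partition. Call a box \emph{large} if it lies in one grid cube and has volume at least $h^d/(120d)$. We work on the event of Lemma~\ref{lem:vc}, with $p_{\max}=1+L$. If the construction below fails outside this event, the rule returns the grid.

Since $\log N/(Nh^d)=O(h^{2\alpha})$, there is $C_2=C_2(d,\alpha,L)$ such that $\delta=C_2h^\alpha$ satisfies
\begin{equation}\label{eq:large}
|\hat A(R)-p(x)|\le\delta\quad\text{for every cube $Q$, large box $R\subset Q$ and $x\in Q$.}
\end{equation}
Take $N_0$ so large that $h\le1/2$ and $\delta\le p_{\min}/28$.

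\medskip\noindent\emph{The levels.}
Define $g$ by \eqref{eq:g}, so that $\hat A(Q)+3\delta\le g_Q\le\hat A(Q)+5\delta$. By \eqref{eq:large}, the function $g^*_Q=\max_Qp+4\delta$ lies in the same band. By Section~\ref{sec:comp}, $g$ has no more modes than $g^*$.

Consider a mode of $g^*$ at level $\lambda+4\delta$. One of its cubes contains a point $x$ with $p(x)=\lambda$. Let $D$ be the component of $\{p\ge\lambda\}$ containing $x$. The closed cubes that meet $D$ are connected through facets, since $D$ is connected and the cubes containing any one point are connected through facets. They all have $g^*\ge\lambda+4\delta$, so they belong to the mode. Hence $p=\lambda$ on $D$. Thus $D$ is a mode of $p$, and it determines the mode of $g^*$. So $g$ has at most $M(p)$ modes.

By \eqref{eq:large}, $g_Q\ge p_{\min}$, and every large box $R\subset Q$ satisfies
\begin{equation}\label{eq:below}
\tfrac34g_Q\le g_Q-7\delta\le\hat A(R)<g_Q.
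\end{equation}

\medskip\noindent\emph{The cuts.}
A \emph{rib} of $Q$ will be a cell in $Q$ with empirical height exactly $g_Q$. To find one across a box $R\subset Q$, project the sample points of $R$ onto one coordinate. Weight them so that $\nu(J)/|J|$ is the empirical height of the slice of $R$ over $J$. Let $W$ be a window in that coordinate such that slices of thickness $|W|/10$ are large. Then \eqref{eq:below} lets us apply Lemma~\ref{lem:sun} with $\lambda=g_Q$. The possible ribs cover more than half of $W$. So for two boxes with the same window, we can choose one rib in each whose intervals overlap.

First cut in coordinate $1$. Divide the first side of each cube into $4d-3$ equal intervals. Use the $2d-2$ even-numbered ones as windows, labeled in a fixed order by $\{2,\dots,d\}\times\{0,1\}$. For two cubes sharing a facet in the hyperplane $x_j=ih$, $j\ge2$, cut overlapping ribs in the window labeled $(j,\,i\bmod2)$. Each cube uses each window at most once and receives at least one rib. The ribs leave between $2$ and $2d-1$ \emph{blocks} in each cube, each of width at least $h/(4d)$.

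Next cut one rib across each block in coordinate $2$, using the middle third of that side as the window. When two blocks meet across a facet of the grid perpendicular to the first axis, choose their ribs to overlap. Each block is in at most one such pair.

All slices needed for Lemma~\ref{lem:sun} have volume at least $\frac h{4d}\cdot\frac h{30}\cdot h^{d-2}$, so they are large. The result is a binary partition with at most $8d$ cells per cube, and it has three properties:
\begin{itemize}
\item the ribs of one cube form a connected set;
\item the ribs of two cubes that share a facet touch;
\item every other cell is large and touches a rib of its own cube.
\end{itemize}

\medskip\noindent\emph{Error and modes.}
By \eqref{eq:large}, the error is at most $\delta$ on large cells and at most $6\delta$ on ribs.

Let $E$ be a mode of $\hat p_\B$ at level $\lambda$. By \eqref{eq:below}, a cell that is not a rib touches a strictly higher cell. So $E$ contains the ribs of some cube $Q$ with $g_Q=\lambda$. It then contains the ribs of every cube in the component of $Q$ in $\{g\ge\lambda\}$. Hence $g=\lambda$ on that component, which is therefore a mode of $g$ and determines $E$. We conclude that $M(\hat p_\B)\le M(p)$.
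\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Let $D_i$ be the modes of $p$, at levels $\lambda_i$. Let $D_i^t$ be the component of $\{p\ge\lambda_i-t\}$ containing $D_i$. A decreasing intersection of compact connected sets is connected, so $\bigcap_{t>0}D_i^t=D_i$. By compactness, the sets $D_i^t$ are pairwise disjoint for some $t>0$. Suppose a histogram $f$ is uniformly within $t/2$ of $p$. The component of $\{f\ge\lambda_i-t/2\}$ containing $D_i$ then lies in $D_i^t$ and contains a mode of $f$. So $M(f)\ge M(p)$.

For Theorem~\ref{thm:sample}, the claim now follows from the Borel--Cantelli lemma. For Theorem~\ref{thm:exist}, let $\omega$ be the modulus of continuity of $p$ for $\|\cdot\|_\infty$. Shrink a cell $R$ by a factor $r\le1$ about a minimizer of $p$. This shows that $\eps\ge\Delta(R)\ge r^d(\max_Rp-\min_Rp-\omega(r))$. Thus the uniform error is at most $\omega(r)+\eps r^{-d}$ for every $r$, and it tends to zero with $\eps$.
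\end{proof}

\subsection{Proof of Theorem \ref{thm:grid}}
\begin{proof}
For $i\ge1$, let $I_i=[\frac14+4^{-i},\frac14+2\cdot4^{-i}]$ and $U_i=I_i^d$. Let $K$ be the union of these cubes and the main diagonal of $[\frac14,\frac34]^d$. It is compact and connected. Put $u=\min\{\dist(\cdot,K),\frac14\}$, and let $p$ be proportional to $\frac14-u$. Then $p$ is Lipschitz and unimodal, and it vanishes on $\partial\Omega$. The hyperplane
\[
H_i=\{(x_1+\dots+x_d)/d=\tfrac14+3\cdot4^{-i-1}\}
\]
separates $U_1,\dots,U_i$ from the other cubes. Write $w(R)$ for the longest side of a box $R$.

\medskip\noindent\emph{Accuracy forces a cell inside each of $U_1,\dots,U_k$.}
Fix $i\le k$, and suppose no cell of an $m$-adic partition lies in $U_i$. Let $U'$ be the concentric cube of half the side. A cell $R$ that meets $U'$ has a side $I\not\subset I_i$, say in coordinate $j$, and $|I\cap I_i|\ge|I_i|/4$. Each cut shrinks a side by a factor of at most $1-1/m$, so only finitely many intervals this long can occur. Hence $I$ extends beyond $I_i$ by at least some $t=t(m,i)>0$.

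Take a line in direction $j$ through a point of $R\cap U'$. Inside $R$, it has a stretch of length $|I_i|/4$ where $u=0$. It also has a stretch of length $t/2$ where $t/2\le\dist(x_j,I_i)\le t$, while the other coordinates lie in $I_i$. Points of the second kind form a compact set disjoint from $K$, so $u$ is bounded below there by a positive constant. Whatever height is assigned to $R$, its $L^1$ error is therefore at least $c_i|R\cap U'|$, with $c_i=c_i(d,m)>0$. Summing over $R$ gives a total error of at least $c_i|U'|$. Let $c$ be the smallest of these numbers for $i\le k$.

\medskip\noindent\emph{Cells meeting $H_i$ are lower.}
Let $i<k$ and $\beta=4^{-k-1}$. If $R$ meets $H_i$, shrink it by the factor $\beta$ about a point of $R\cap H_i$. The resulting box is at distance at least $\beta$ from all the cubes. On it, $u\ge\beta|x_j-x_{j'}|$ for any $j\ne j'$. Take $j$ to be the direction of the longest side. The mean of $|x_j-x_{j'}|$ on the small box is then at least $\beta w(R)/4$, so
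\begin{equation}\label{eq:dam}
\frac1{|R|}\int_Ru\ge\beta^{d+2}w(R)/4.
\end{equation}

\medskip\noindent\emph{Part (a).}
Cells inside $U_1,\dots,U_k$ have height $\max p$. By \eqref{eq:dam}, cells meeting $H_1,\dots,H_{k-1}$ are strictly lower. So $\{p_\B\ge\max p\}$ has at least $k$ components.

\medskip\noindent\emph{Part (b).}
Constants may now depend on $\theta$. We work on the event of Lemma~\ref{lem:vc}. The quantity $N(R)D^*(R)$ is the supremum of $|N(S)-N(R)|S|/|R||$ over boxes $S\subset R$ anchored at the lower corner of $R$. Since $p$ is Lipschitz, \eqref{eq:dsp} implies
\[
\theta N^{-1/2}<C\Big(|R|w(R)+\sqrt{\frac{|R|\log N}N}+\frac{\log N}N\Big).
\]
Suppose $|R|w(R)\le\frac\theta{2C}N^{-1/2}$. Then $|R|=O(N^{-1/4})$, because $|R|\le w(R)$. The last two terms are then $o(N^{-1/2})$, so the inequality fails for large $N$.

A cut reduces each of $|R|$ and $w(R)$ by a factor of at most $m$. So for large $N$, every final cell has $|R|w(R)\ge c'N^{-1/2}$. It follows that
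\[
|R|\ge c'N^{-1/2},\qquad w(R)\ge(c'N^{-1/2})^{1/(d+1)}\ge c''N^{-1/6}.
\]
By Lemma~\ref{lem:vc}, every empirical height is within $O(N^{-1/4}\sqrt{\log N})=o(N^{-1/6})$ of $A(R)$. By \eqref{eq:dam}, for large $N$ every cell inside $U_1,\dots,U_k$ is thus higher than every cell meeting $H_1,\dots,H_{k-1}$. If $\|\hat p_\B-p\|_1<c$, each of these cubes contains a cell, and so $M(\hat p_\B)\ge k$.
\end{proof}

\end{document}
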